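# Best approximation of the limit law of the $b$-adic diaphony by finite quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $b$-adic diaphony of independent uniform points has as limit law an infinite weighted sum of chi-squared variables, which is usually evaluated by truncation. We determine, for fixed base $b$ and dimension $d$, how far truncation can be improved by a free choice of the weights. Let $L=\ln(1/\varepsilon)$, with $\varepsilon\to0$. The least number of degrees of freedom of a weighted sum of central chi-squares within Kolmogorov distance $\varepsilon$ of the limit law has exact order $\exp\big(\sqrt{L\ln b/2}\big)L^{d/2}(\ln L)^{1-d}$. The lower bound allows negative weights, fractional degrees of freedom, a shift and a normal term. We also find the least number of distinct weights up to an additive constant, when fractional degrees of freedom are allowed, and show that order $L$ noncentral squares are necessary and sufficient. Finally, we solve the first problem for a class of regularly spaced, polynomially decaying spectra. For the classical diaphony, whose weights decay at the same rate as the $b$-adic ones, the answer is only $L^2$ if $d=1$ and $L^2(\ln L)^{d-1}(\ln\ln L)^{-2}$ if $d\ge2$.

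## 1. Introduction

A diaphony measures the non-uniformity of a point set in $[0,1)^d$ through a weighted sum of squared Fourier coefficients. The classical version [15] uses the trigonometric system. The dyadic [7] and $b$-adic [5] versions use Walsh functions. For independent uniform points, the scaled squared diaphony converges in distribution to an infinite weighted sum $X$ of chi-squared variables [8, 10]. Algorithms such as that of Davies [2] handle finite sums, so $X$ must first be replaced by one of these.

Seri [10] obtained the weights of $X$ in the $b$-adic case and compared several truncations, plotting their error against the number $n$ of degrees of freedom. His best bound, for the centered truncation, is $O(n^{-3}(\ln n)^{4(d-1)})$. Here we ask for the smallest error attainable with $n$ degrees of freedom. We prove that for sums of central chi-squares it is
$$n^{-(2+o(1))\log_b n},$$
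with enough precision to determine, up to a constant factor, the $n$ needed for a given accuracy.

This rate is governed by the gaps in the $b$-adic spectrum, and cannot be read from its decay. For both the classical and the $b$-adic diaphony, the $j$-th weight has order $j^{-2}(\ln j)^{2(d-1)}$. Yet the classical limit law needs only a power of $\ln(1/\varepsilon)$ degrees of freedom to reach accuracy $\varepsilon$, and the $b$-adic one needs more than any such power.

Earlier work gives upper bounds for particular methods. Veillette and Taqqu [14] replace the discarded tail by a normal variable or by an Edgeworth expansion of fixed order, with polynomial error bounds for regularly varying weights. Seri [11] treats weights that must be computed numerically, and Lindsay, Pilla and Basak [9] match moments with gamma mixtures. The closest work is that of Hackmann and Kuznetsov [6] and of Furman, Hackmann and Kuznetsov [3], who approximate infinitely divisible laws through Gaussian quadrature and Padé approximation. In [6] the Laplace exponents are shown to converge exponentially on compact sets. The construction in our Theorem 3.1 (ii) follows these two papers. It does not give integer degrees of freedom, for which we need a different argument.

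We know of no earlier lower bound over all choices of the weights. Ours use test polynomials of prescribed sign, as in the Chebyshev–Markov–Stieltjes inequalities and in Bernstein's theorem that equal-weight quadrature of degree $K$ needs order $K^2$ nodes (see [1, 4]). The main additional step is to make such tests quantitative when only the Kolmogorov distance is known.

Section 2 fixes the notation. Section 3 states the results for the $b$-adic diaphony, and Section 4 those for regularly spaced spectra. Section 5 applies the latter to the classical diaphony and related statistics. Conclusions are in Section 6, and the proofs and auxiliary lemmas are in Section 7.

## 2. Mathematical preliminaries and definitions

The variables $Z_0,Z_1,\dots$ are standard normal, and the terms of every sum of random variables are independent. For real $\nu>0$, $\chi^2(\nu)$ is a gamma variable with shape $\nu/2$ and scale $2$. We write $\psi_U$ for the characteristic function of $U$, and
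$$\Delta(U,V):=\sup_x|\mathbb P\{U\le x\}-\mathbb P\{V\le x\}|.$$
The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the law being approximated, in particular on $b$ and $d$. Throughout, $L:=\ln(1/\varepsilon)$.

Let $b\ge2$ and $d\ge1$ be integers, and let $F_{b,N}$ be the $b$-adic diaphony of $N$ independent uniform points in $[0,1)^d$. By [10, Theorem 3.1], $((1+b)^d-1)NF_{b,N}^2$ converges in distribution to
$$X_{b,d}:=\sum_{a=0}^\infty q^a\chi^2_a(N_a),\qquad q:=b^{-2},$$
where $N_0=b^d-1$ and
$$N_a=\sum_{\ell=1}^{\min\{d,a\}}\binom{a-1}{\ell-1}\binom d\ell b^{a+d-\ell}(b-1)^\ell\qquad(a\ge1).$$
The scale factor has no effect on what follows. The sequence $N_a$ is increasing, $N_1\ge2$, and
$$N_a\asymp b^a(a+1)^{d-1},\qquad n_A:=\sum_{a=0}^AN_a\asymp N_A.\tag{2.1}$$
Truncation at level $A$ uses $n_A$ degrees of freedom. After centering, its error is $O(b^{-3A}A^{d-1})$ [10, Theorem 4.1].

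**Definition 2.1.** A *form* is a random variable
$$Y=\alpha+\sigma Z_0+\sum_{j=1}^m\mu_j\chi_j^2(\nu_j),$$
with $\alpha,\sigma\in\mathbb R$, distinct nonzero real $\mu_j$, and real $\nu_j>0$. It has $m$ *distinct weights* and $\sum_j\nu_j$ *degrees of freedom*. It is *plain* if $\alpha=\sigma=0$, all $\mu_j$ are positive and all $\nu_j$ are integers. A *noncentral form of rank $n$* is a variable $\alpha+\sigma Z_0+\sum_{j=1}^n\mu_j(Z_j+\delta_j)^2$ with real parameters.

For a random variable $X$, consider the approximations $Y$ with $\Delta(X,Y)\le\varepsilon$. We denote by

- $n_X(\varepsilon)$ the infimum of the degrees of freedom among forms;
- $n_X^+(\varepsilon)$ the same infimum among plain forms;
- $m_X(\varepsilon)$ the least number of distinct weights among forms;
- $\tilde n_X(\varepsilon)$ the least rank among noncentral forms.

## 3. Best approximation of the asymptotic distribution

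The first theorem shows that moving the weights of the truncated sum makes the exponent of the error quadratic in $A$. It also shows that this exponent is optimal up to $O(A)$. Put
$$\rho(A):=\log_bA-(d-1)\log_b\ln A.$$

**Theorem 3.1.** *Let $X=X_{b,d}$. There is a constant $C$ such that the following statements hold for all large $A$.*

(i) *There is a plain form $Y$ with $n_A$ degrees of freedom such that*
$$\Delta(X,Y)\le b^{-2(A-\rho(A))^2+CA}.$$

(ii) *The same bound is attained by a form with at most $A$ distinct weights, all positive, and $\alpha=\sigma=0$.*

(iii) *Every form $Y$ with at most $n_A$ degrees of freedom, and every form $Y$ with at most $A$ distinct weights, satisfies*
$$\Delta(X,Y)\ge b^{-2(A-\rho(A))^2-CA}.$$

**Corollary 3.2.** *For $X=X_{b,d}$, as $\varepsilon\to0$,*
$$n_X(\varepsilon)\asymp n_X^+(\varepsilon)\asymp\exp\left(\sqrt{\tfrac12L\ln b}\right)\frac{L^{d/2}}{(\ln L)^{d-1}},$$
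$$m_X(\varepsilon)=\sqrt{\frac{L}{2\ln b}}+\frac12\log_bL-(d-1)\log_b\ln L+O(1).$$

*Remark 3.3.* (a) The bound in [10] guarantees accuracy $\varepsilon$ with order $\varepsilon^{-1/3}L^{4(d-1)/3}$ degrees of freedom and order $L$ distinct weights.

(b) Centering improves the order of the truncation bound. Once the weights are free, a shift, a normal term, negative weights and fractional degrees of freedom together save at most a constant factor in the degrees of freedom.

(c) In (i), every weight lies within a relative distance $1/8$ of the weight it replaces. The construction is a limit of elementary steps, and we make no claim about its running time. The form in (ii) requires one Gaussian quadrature rule.

The lower bound (iii) concerns central chi-squares. Noncentral ones lead to a different rate, which can also be determined.

**Theorem 3.4.** *For $X=X_{b,d}$, $\tilde n_X(\varepsilon)\asymp L$ as $\varepsilon\to0$.*

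## 4. Regularly spaced spectra

We now consider $X=\sum_{m\ge1}\ell_m\chi_m^2(M_m)$, with $\ell_1>\ell_2>\dots>0$ and positive integers $M_m$. Let $\mathcal M(x):=\sum_{m\le x}M_m$. We assume that, for some $p>s\ge1$, $\gamma\ge0$ and $\kappa\ge1$:

- **(R1)** $\ell_m\asymp m^{-p}$ and $\ell_m-\ell_{m+1}=O(m^{-p-1})$;
- **(R2)** $\mathcal M(x)\asymp x^s(\ln x)^\gamma$ for $x\ge2$;
- **(R3)** $\mathcal M(x+h)-\mathcal M(x)\ge c(h/x)^\kappa\mathcal M(x)$ for $1\le h\le x$.

**Theorem 4.1.** *Under* (R1)–(R3), *as $\varepsilon\to0$,*
$$n_X(\varepsilon)\asymp n_X^+(\varepsilon)\asymp K_\varepsilon^{\,s(1+2/p)}(\ln L)^\gamma,\qquad
K_\varepsilon:=\begin{cases}L&\text{if }s=1,\ \gamma=0,\\ L/\ln\ln L&\text{if }s=1,\ \gamma>0,\\ L/\ln L&\text{if }s>1.\end{cases}$$

## 5. An application

Up to scale, the limit law of the classical diaphony [8] has $\ell_m=m^{-2}$ and
$$M_m=\#\Big\{\mathbf k\in\mathbb Z^d\setminus\{\mathbf 0\}:\prod_i\max\{1,|k_i|\}=m\Big\}.$$
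Condition (R1) holds with $p=2$. The usual count of a hyperbolic cross gives (R2) with $s=1$ and $\gamma=d-1$.

To check (R3), fix positive $k_1,\dots,k_{d-1}$ with product $u\le h$. At least $h/(2u)$ integers $k_d$ satisfy $x<uk_d\le x+h$. Summing over $k_1,\dots,k_{d-1}$ gives
$$\mathcal M(x+h)-\mathcal M(x)\ge ch(\ln2h)^{d-1}\ge c(h/x)^2\mathcal M(x).$$

The Cramér–von Mises, Watson and Anderson–Darling limits have $(\ell_m,M_m)$ equal to $((\pi m)^{-2},1)$, $((2\pi m)^{-2},2)$ and $(1/(m(m+1)),1)$ respectively [12, Chapter 5]. They satisfy the conditions with $p=2$, $s=1$ and $\gamma=0$. Table 1 collects the results.

**Table 1.** Exact order of $n_X(\varepsilon)$ and $n_X^+(\varepsilon)$.

| Limit law | Degrees of freedom |
|---|---|
| Cramér–von Mises, Watson, Anderson–Darling | $L^2$ |
| Classical diaphony, $d=1$ | $L^2$ |
| Classical diaphony, $d\ge2$ | $L^2(\ln L)^{d-1}(\ln\ln L)^{-2}$ |
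| $b$-adic diaphony | $\exp\big(\sqrt{L\ln b/2}\big)L^{d/2}(\ln L)^{1-d}$ |

## 6. Conclusions

The truncation bounds for the $b$-adic limit law can be improved beyond every power of the number of degrees of freedom, and Theorem 3.1 shows where the improvement ends. The gaps in the spectrum make this law cheap to approximate in terms of distinct weights, but much more expensive than its trigonometric counterpart in terms of degrees of freedom. All statements concern the limit law for fixed $b$ and $d$. They do not affect the error due to the finite sample size.

## 7. Proofs

### 7.1. A tool for lower bounds

Let $X=\sum_j\lambda_jZ_j^2$ with positive summable $\lambda_j$. Let $Y$ be a form, in which case we put $\delta_j=0$, or a noncentral form, in which case we put $\nu_j=1$. For smooth $f$ with $f(0)=0$, define
$$\mathcal L_Xf:=\sum_jf(\lambda_j),\qquad
\mathcal L_Yf:=\alpha f'(0)+\frac{\sigma^2}4f''(0)+\sum_j\big[\nu_jf(\mu_j)+\delta_j^2\mu_jf'(\mu_j)\big].$$
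Put
$$g_t(x):=-\tfrac12\log(1-2\mathrm itx),\qquad e_t(x):=\frac{\mathrm itx}{1-2\mathrm itx}=t\,\partial_tg_t(x)=xg_t'(x).$$
For $U=X$ or $U=Y$, the continuous logarithm $H_U$ of $\psi_U$ satisfies
$$H_U(t)=\mathcal L_Ug_t,\qquad tH_U'(t)=\mathcal L_Ue_t.\tag{7.1}$$
For an integer $K\ge1$, a real $T\ge1$ and a polynomial $P$, set
$$Q_{K,T}(x):=\prod_{l=1}^K\Big(1+\frac{l^2T^2x^2}{K^2}\Big),\qquad\|P\|_T:=\max_{x\in\mathbb C,\ |x|=1/T}|P(x)|.$$

**Lemma 7.1.** *Let $P\ne0$ have degree at most $2K$, with $P(0)=0$. Let $f$ be either of the functions*
$$\frac{P(x)}{Q_{K,T}(x)},\qquad\int_0^x\frac{P(u)}{uQ_{K,T}(u)}\,\mathrm du.$$
*If $0<\varepsilon\le1/e$ and $\Delta(X,Y)\le\varepsilon$, then*
$$\varepsilon L^2\ge c\,e^{-3K}\,\frac{|\psi_X(T)|}{T}\min\Big\{1,\frac{|\mathcal L_Xf-\mathcal L_Yf|}{\|P\|_T}\Big\},$$
*where $c$ depends only on $X$.*

*Proof.* Since $X$ has an exponential moment, $\mathbb P\{X>CL\}\le\varepsilon$ for some $C$. Hence $\mathbb P\{Y\notin(0,CL]\}\le3\varepsilon$. Integration by parts on $(0,CL]$ gives $|\psi_X-\psi_Y|\le C_1\varepsilon LT$ on $[0,T]$, with $C_1\ge1$.

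Put $\eta:=C_1\varepsilon LT/|\psi_X(T)|$. If $\eta>1/2$, the claim holds. Suppose $\eta\le1/2$. As $|\psi_X|$ is decreasing, $|\psi_Y/\psi_X-1|\le\eta$ on $[0,T]$. Therefore, with $h:=H_Y-H_X$,
$$|h|\le2\eta,\qquad|\psi_X|\ge\varepsilon,\qquad|\psi_Y|\ge\varepsilon\qquad\text{on }[0,T].\tag{7.2}$$

We next bound $h'(t)$ for $0<t\le T/2$. The function $H_Y$ is analytic in the right half-plane, with
$$-H_Y''(\zeta)=\sigma^2+\sum_j\Big[\frac{2\nu_j\mu_j^2}{(1-2\mathrm i\zeta\mu_j)^2}+\frac{4\delta_j^2\mu_j^2}{(1-2\mathrm i\zeta\mu_j)^3}\Big].$$
From $\ln(1+u)\ge u/(1+u)$ we also have
$$L\ge-\ln|\psi_Y(t)|\ge t^2\Big[\frac{\sigma^2}2+\sum_j\frac{(\nu_j+2\delta_j^2)\mu_j^2}{1+4t^2\mu_j^2}\Big].$$
On the disc $|\zeta-t|\le t/2$ we have $|1-2\mathrm i\zeta\mu|\ge\frac12|1-2\mathrm it\mu|$ for real $\mu$. Thus $|H_Y''|\le16L/t^2$ on this disc, and the same holds for $H_X''$.

By Cauchy's estimates, the Taylor polynomial of $h$ at $t$ of degree $k\ge1$ differs from $h$ by at most $8L2^{-k}$ on $[3t/4,5t/4]$. Choose $k=O(L)$ so that this is at most $\varepsilon\le\eta$. The polynomial is then bounded by $3\eta$ on that interval. Bernstein's inequality for its derivative at the midpoint gives
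$$t|h'(t)|\le12k\eta\le CL\eta.\tag{7.3}$$
By conjugation, (7.2) and (7.3) extend to negative arguments.

Finally, let $t_l:=lT/(2K)$ and $x_l:=1/(2\mathrm it_l)$ for $0<|l|\le K$. The function $P/Q_{K,T}$ vanishes at $0$, is bounded at infinity, and has at most simple poles at the $x_l$. Hence
$$\frac P{Q_{K,T}}=\sum_lc_le_{t_l},\qquad c_l=\frac{2P(x_l)}{\prod_{k\ne l}(1-k/l)}.$$
The denominator has modulus $(K-l)!(K+l)!/|l|^{2K}\ge K!^2/|l|^{2K}$. The maximum principle, applied to $P(x)/x^{2K}$ outside the disc of radius $1/T$, gives $|P(x_l)|\le(K/|l|)^{2K}\|P\|_T$. So $|c_l|\le2e^{2K}\|P\|_T$.

The second choice of $f$ equals $\sum_lc_lg_{t_l}$. In both cases, (7.1)–(7.3) give $|\mathcal L_Xf-\mathcal L_Yf|\le Ce^{3K}L\eta\|P\|_T$. □

We also use a standard bound, which follows by expansion in Legendre polynomials. If a polynomial $R$ has degree at most $k$, where $k\ge1$, and $\int_0^1|R|\le1$, then
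$$|R(v)|\le C^k\max\{1,|v|\}^k\qquad(v\in\mathbb C),\tag{7.4}$$
with $C$ absolute.

### 7.2. Tools for upper bounds

In the constructions below, weights are listed with multiplicity.

**Lemma 7.2.** *Let $k\ge1$, and let $U_0$ be a plain form with at least $2k+4$ degrees of freedom and all weights at least $\theta>0$. If $|\psi_U(t)-\psi_V(t)|\le2E|2t|^k$ for all $t$, then $\Delta(U_0+U,U_0+V)\le E\theta^{-k}$.*

*Proof.* We have $|\psi_{U_0}(t)|\le(1+4t^2\theta^2)^{-(k+2)/2}$. Fourier inversion bounds the distance by
$$\frac{2E\theta^{-k}}\pi\int_0^\infty\frac{u^{k-1}\,\mathrm du}{(1+u^2)^{(k+2)/2}},$$
and the integral is at most $1$. □

The next lemma removes one weight. It rests on the classical fact that changing the constant term of a polynomial of degree $k$ preserves the first $k-1$ power sums of its zeros.

**Lemma 7.3.** *Let $y,x_1,\dots,x_{k-1}$ be $k$ of the positive summable weights of $U=\sum_j\lambda_jZ_j^2$, and suppose that at least $2k+4$ of the other weights are at least $\theta>0$. Put $\Pi(w):=(w-y)\prod_i(w-x_i)$. Suppose that $\Pi-\Pi(0)$ has zeros $0,x_1',\dots,x_{k-1}'$ with all $x_i'>0$. Let $U'$ be obtained by deleting $y$ and replacing each $x_i$ by $x_i'$. Then $\Delta(U,U')\le|\Pi(0)|\theta^{-k}$.*

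*Proof.* Let $z=2\mathrm it$. The characteristic functions of the exchanged parts are continuous branches of $u^{-1/2}$ and $v^{-1/2}$, where $u=z^k\Pi(1/z)$ and $v=u-\Pi(0)z^k$. Both $|u|$ and $|v|$ are at least $1$. Put $\beta:=|\Pi(0)||z|^k$.

If $\beta<1$, then $|v/u-1|\le\beta$ at $t$ and at all arguments of smaller modulus. The ratio of the two characteristic functions is therefore the principal value of $(v/u)^{1/2}$, and they differ by at most $\beta$. If $\beta\ge1$, they differ by at most $2\le2\beta$. Now apply Lemma 7.2. □

*The absorption scheme.* Suppose that the weights $y_1\ge y_2\ge\dots$ of $X$, with sum $S$, are to be removed, and that finitely many weights are retained. Some retained weights are arranged into disjoint groups of *receivers*, where a receiver is one weight or a pair of weights. Each receiver has a *load*, initially $0$.

At step $i$ we select a receiver of smallest load from each group. We apply Lemma 7.3 to $y_i$ and the selected weights, and add $y_i$ to each selected load. In a group of $n$ receivers, at all times,
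$$\text{load}\le S/n+y_1.\tag{7.5}$$
Suppose that every step is possible and that the retained weights converge to positive limits. Then the successive variables converge in mean to a plain form $Y$, and $\Delta(X,Y)$ is at most the sum of the errors of the steps.

We finally recall Gaussian quadrature [13, Chapter III]. Let $\omega$ be a finite positive measure with infinite support in $[0,\lambda]$. Let $\Omega$ minimize $\int\Omega^2\,\mathrm d\omega$ among monic polynomials of degree $k$. Its zeros $\mu_1,\dots,\mu_k$ are simple and lie in $(0,\lambda)$. There are $w_j>0$ such that $\int R\,\mathrm d\omega=\sum_jw_jR(\mu_j)$ whenever $\deg R<2k$.

**Lemma 7.4.** *For real $t$,*
$$\Big|\int\frac{\omega(\mathrm dx)}{1-2\mathrm itx}-\sum_j\frac{w_j}{1-2\mathrm it\mu_j}\Big|\le|2t|^{2k}\int\Omega^2\,\mathrm d\omega.$$

*Proof.* For $t\ne0$ let $\zeta=1/(2\mathrm it)$. Apply the rule to the polynomial $(1-\Omega(x)^2/\Omega(\zeta)^2)/(1-x/\zeta)$. Then use $|\Omega(\zeta)|\ge|\zeta|^k$ and $|1-x/\zeta|\ge1$ for real $x$. □

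### 7.3. The $b$-adic diaphony

Let $X=X_{b,d}$, and let $r(K)$ be the least $r$ with $N_r\ge K$. By (2.1), $N_{r(K)}\asymp K$, and $r(K)=\rho(A)+O(1)$ when $K\asymp A$. Consequently, for $K\asymp A$, $r=r(K)$ and $B=A+O(1)$,
$$q^{(B-r)^2}\ \text{ and }\ q^{B^2-2rB}\ \text{ both equal }\ b^{-2(A-\rho(A))^2+O(A)}.\tag{7.6}$$
Summing separately over $a\le r$ and $a>r$, we also obtain from (2.1), for every $r\ge0$,
$$-\ln|\psi_X(q^{-r})|=\tfrac14\sum_aN_a\ln(1+4q^{2(a-r)})\le CN_r.\tag{7.7}$$

*Proof of Theorem 3.1.* (i) We remove all levels $a>A$, so that $S\le CN_Aq^A$. Let $B:=A-k_0$, with $k_0$ a large constant. For $1\le a<B$, the group of level $a$ consists of $\lfloor N_a/2\rfloor$ pairs of weights $q^a$. The group of level $B$ consists of $N_B$ single weights. By (7.5) and (2.1), loads at level $a$ are at most
$$Cq^AN_A/N_a\le Cq^ab^{-(A-a)}(1+A-a)^{d-1}\le10^{-4}q^a,$$
once $k_0$ is large enough.

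We prove by induction that every step is possible and that the following properties persist:

- a pair $(u,v)$ of level $a<B$ satisfies $u\le q^a\le v$ and $(v-u)^2\le56q^a\cdot\text{load}$;
- a weight $x$ of level $B$ satisfies $q^B\le x\le q^B+7\cdot\text{load}$.

They imply that all weights of level $a$ lie in $[\frac78q^a,\frac98q^a]$.

Consider a step that removes $y$, and note that $y\le10^{-4}q^B$. Write $\Pi=\prod_{a=1}^BG_a$ with $G_a(w)=(w-u_a)(w-v_a)$. Here $(u_a,v_a)$ is the selected pair for $a<B$, while $u_B=y$ and $v_B$ is the selected weight of level $B$. On $I_a:=[\frac34q^a,\frac54q^a]$, the equation $\Pi(w)=\Pi(0)$ reads
$$G_a(w)=J_a(w),\qquad J_a(w):=G_a(0)\prod_{k\ne a}\frac{G_k(0)}{G_k(w)}>0.$$
Since $q\le1/4$, the factors with $k<a$ have product at most
$$\prod_{j\ge1}\big(1-\tfrac{10}7q^j\big)^{-2}\le(21/11)^2<4.$$
A zero $x$ of $G_k$ with $k>a$ is at most $\frac9{32}q^a$, so $x/(w-x)\le\min\{1,3x/q^a\}$. We use the second bound for $x=y$ and the first for the other zeros. This gives
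$$J_a\le14q^ay\ \text{ on }I_a\quad(a<B),\qquad J_B\le5q^By\ \text{ on }I_B.$$

Let $a<B$. At $u_a$ and $v_a$ we have $G_a=0<J_a$. At the endpoints of $I_a$ we have $G_a\ge q^{2a}/64>J_a$. So there are solutions $u_a'<u_a$ and $v_a'>v_a$ in $I_a$. Completing the square in $G_a$ gives
$$(v_a'-u_a')^2\le(v_a-u_a)^2+56q^ay.$$
Similarly, $G_B(\frac54q^B)\ge q^{2B}/8>J_B$, so there is a solution $v_B'>v_B$ in $I_B$. It satisfies $v_B'-v_B=J_B(v_B')/(v_B'-y)\le7y$. Together with $0$, we have found all $2B$ zeros of $\Pi-\Pi(0)$. This completes the induction.

The retained weights move monotonically in bounded intervals, so they converge. At each step, $\Pi(0)\le y(9/8)^Bq^{B^2}$. With $r=r(4B+6)$, at least $4B+4$ weights of level $r$ are not selected. Lemma 7.3 thus applies with $k=2B$ and $\theta=\frac78q^r$. The total error is at most $SC^Bq^{B^2-2rB}$, and (7.6) gives (i).

(ii) Let $r=r(4A+2)$. Let $\omega$ put mass $N_aq^a$ at $q^a$ for each $a\ne r$. Take its Gaussian rule with $A-1$ nodes, and set
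$$Y:=q^r\chi^2(N_r)+\sum_j\mu_j\chi_j^2(w_j/\mu_j).$$
Comparing $\Omega$ with $\prod_{a=0}^{A-2}(x-q^a)$ gives $E:=\int\Omega^2\,\mathrm d\omega\le Cq^{(A-1)(A-2)}$. By (7.1) and Lemma 7.4, $|H_X'(t)-H_Y'(t)|\le E|2t|^{2A-2}$. Hence $|H_X(t)-H_Y(t)|\le E|2t|^{2A-1}$.

The exponential is $1$-Lipschitz on the left half-plane. We may therefore apply Lemma 7.2 with $U_0=q^r\chi^2(N_r)$. It gives $\Delta(X,Y)\le Eq^{-r(2A-1)}$, and (7.6) gives (ii).

(iii) Suppose first that $Y$ has at most $n_A$ degrees of freedom. Choose a constant $k_0$ such that $B:=A+k_0$ satisfies $N_B\ge9n_A$. Take $K=B+2$, $r=r(K)$, $T=q^{-r}$ and
$$P(x):=\Big(\frac x{q^B}\Big)^3\Big(2-\frac x{q^B}\Big)\prod_{a=0}^{B-1}\Big(1-\frac x{q^a}\Big)^2,\qquad f:=P/Q_{K,T}.$$
We have $f\le0$ outside $[0,2q^B]$ and $f\le2$ inside. Since $f'(0)=f''(0)=0$, it follows that $\mathcal L_Yf\le2n_A$.

On the other hand, $f(q^a)\ge0$ for all $a$. Moreover $\prod_{j\ge1}(1-q^j)\ge2/3$ and $Q_{K,T}(q^B)\to1$, so $f(q^B)\ge1/3$ for large $A$. Thus $\mathcal L_Xf-\mathcal L_Yf\ge n_A\ge1$. Also,
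$$\|P\|_T\le3q^{-4B}\prod_{a<B}(1+q^{r-a})^2\le C^Aq^{-(B-r)^2}.$$
By Lemma 7.1, (7.6) and (7.7), whenever $\Delta(X,Y)\le\varepsilon\le1/e$,
$$\varepsilon L^2\ge b^{-2(A-\rho(A))^2-CA}.\tag{7.8}$$
For large $A$ this fails when $\varepsilon$ is $b^{-A}$ times the right-hand side, because then $L=O(A^2)$. So $\Delta(X,Y)$ exceeds that value, as claimed.

Suppose now that $Y$ has at most $A$ distinct weights. Take $K=A+2$, $r=r(K)$ and $T=q^{-r}$. Let $R$ be a real polynomial of degree at most $A$ that vanishes at these weights, normalized by
$$\max_{0\le a\le A}R(q^a)^2/Q_{K,T}(q^a)=1.$$
For $P:=x^4R^2$ and $f:=P/Q_{K,T}$, we have $\mathcal L_Yf=0$ and $\mathcal L_Xf\ge q^{4A}$.

Lagrange interpolation at $q^0,\dots,q^A$ gives
$$\|R\|_T\le\sum_{a=0}^AQ_{K,T}(q^a)^{1/2}\prod_{k\ne a}\frac{q^r+q^k}{|q^a-q^k|}\le C^A\max_aq^{E_a},$$
where
$$E_a:=-K\max\{r-a,0\}+\sum_{0\le k\le A,\ k\ne a}\big(\min\{r,k\}-\min\{a,k\}\big).$$
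For $a\ge r$ we have $E_a\ge-(A-r)(A-r+1)/2$. For $a<r$ we have $E_a\ge-Kr$, which implies the same bound for large $A$. Hence $\|P\|_T\le C^Aq^{-(A-r)^2}$. Lemma 7.1 gives (7.8) again, and we conclude as before. □

*Proof of Corollary 3.2.* The increments of $(A-\rho(A))^2$ have order $A$. The terms $\pm CA$ in Theorem 3.1 therefore amount to bounded shifts of $A$. Put $u:=\sqrt{L/(2\ln b)}$. The large solution of $A-\rho(A)=u$ is $A_\varepsilon=u+\rho(u)+o(1)$. Hence $m_X(\varepsilon)=A_\varepsilon+O(1)$, and by (2.1)
$$n_X(\varepsilon)\asymp n_X^+(\varepsilon)\asymp b^{A_\varepsilon}A_\varepsilon^{d-1}\asymp b^uu^d(\ln u)^{1-d}.\qquad\square$$

*Proof of Theorem 3.4.* For the upper bound, let $K$ be large and $r=r(4K+6)$. For $0\le\mu_1\le\dots\le\mu_K\le q^{r+1}$, let $\omega_\mu$ be the measure on $(0,q^{r+1}]$ with density
$$\sum_{a>r}N_a\mathbf 1\{x\le q^a\}-\sum_{j=1}^K\mathbf 1\{x\le\mu_j\}.$$
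The density is at least $N_{r+1}-K\ge1$, and the total mass is at most $C$. The moments of $\omega_\mu$ are continuous in $\mu$, and hence so are its $K$ ordered Gaussian nodes. By Brouwer's theorem, there is a $\mu$ that coincides with these nodes. With $w_j$ the corresponding quadrature weights, set
$$Y:=\sum_{a\le r}q^a\chi_a^2(N_a)+\sum_{j=1}^K\mu_j\Big(Z_j+\sqrt{w_j/\mu_j}\Big)^2.$$
Its rank is $n_r+K=O(K)$, and
$$\mathcal L_Xg_t-\mathcal L_Yg_t=\int g_t'\,\mathrm d\omega_\mu-\sum_jw_jg_t'(\mu_j).$$
By Lemma 7.4, this has modulus at most $C|2t|^{2K+1}q^{2K(r+1)}$. Lemma 7.2 gives $\Delta(X,Y)\le Cq^{2K-r}\le e^{-cK}$.

For the lower bound, let $Y$ have rank $n\ge1$, with zero weights allowed. Take $K=2n+2$, $r=r(3n)$ and $T=q^{-r-k_0}$, with $k_0$ a constant to be chosen. Let $R(v)$ be the multiple of $v^2\prod_j(v-T\mu_j)^2$ with $\int_0^1R=1$. We use the second function in Lemma 7.1 with $P(x)=TxR(Tx)$, namely
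$$f(x)=\int_0^{Tx}\frac{R(v)}{Q_{K,1}(v)}\,\mathrm dv.$$
This function is nondecreasing, and $f'(0)=f''(0)=f'(\mu_j)=0$. Hence $\mathcal L_Yf\le nf(\infty)$. Also $f(\infty)\ge2^{-K}$, since $Q_{K,1}\le2^K$ on $[0,1]$.

By (7.4) and $Q_{K,1}(v)\ge(v/e)^{2K}$,
$$f(\infty)-f(q^r)\le C^nq^{k_0(2n+1)}\le2^{-K-1}$$
for a suitable $k_0$. Thus $\mathcal L_Xf\ge N_rf(q^r)\ge\frac32nf(\infty)$, and $\mathcal L_Xf-\mathcal L_Yf\ge2^{-K-1}$. Finally, $\|P\|_T\le C^n$ by (7.4), and $|\psi_X(T)|\ge e^{-Cn}$ by (7.7). Lemma 7.1 yields $\Delta(X,Y)\ge e^{-Cn}$. □

### 7.4. Regularly spaced spectra

*Proof of Theorem 4.1.* For a large integer $K$, put
$$K^*:=K^{1+2/p},\qquad\tau:=\big(K/(\ln K)^\gamma\big)^{1/s}\le K,\qquad\Psi(K):=K\ln(2K/\tau).$$
Then $\mathcal M(\tau)\asymp K$. In the three cases of the theorem, $\Psi(K)$ has order $K$, $K\ln\ln K$ and $K\ln K$ respectively. It therefore suffices to prove two claims:

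- (a) every form with at most $c\mathcal M(K^*)$ degrees of freedom has error at least $e^{-C\Psi(K)}$;
- (b) some plain form with at most $C\mathcal M(K^*)$ degrees of freedom has error at most $e^{-\Psi(K)/2}$.

Summation over dyadic blocks, using (R1), (R2) and $p>s$, gives for $x\ge2$
$$\sum_{m>x}M_m\ell_m\le Cx^{-p}\mathcal M(x),\qquad-\ln|\psi_X(x^p)|\le C\mathcal M(x).\tag{7.9}$$

*Claim (a).* Let $\Phi$ be the polynomial of degree $K-1$ defined by
$$\Phi(\sin^2\phi)=\Big(\frac{\sin K\phi}{K\sin\phi}\Big)^2.$$
It satisfies $0\le\Phi(u)\le\min\{1,1/(K^2u)\}$ on $[0,1]$, and $\Phi\ge4/\pi^2$ on $[0,K^{-2}]$. Put $w:=\ell_K/K^2\asymp(K^*)^{-p}$, $v:=x/w$, $T:=\tau^p$ and
$$W(x):=\frac{v^3\,\Phi(x/\ell_K)^4}{Q_{3K,T}(x)}\prod_{m\le K}\Big(1-\frac x{\ell_m}\Big)^2.$$
Then $xW(x)\ge0$ on $\mathbb R$, and $W(\ell_m)=0$ for $m\le K$. On $[0,\ell_K]$ we have $W\le1$ and $vW\le\min\{1,v\}$. By (7.9), $\mathcal L_X(vW)\le C\mathcal M(K^*)$.

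For $0\le v\le1$ we have $W\ge cv^3$, because $x/\ell_K\le K^{-2}$ and $Tx=O(K^{-2})$. By (R1) and (R2), there are constants $C_1<C_2$ such that the indices $C_1K^*<m\le C_2K^*$ have total multiplicity at least $\mathcal M(K^*)$ and satisfy $c\le\ell_m/w\le1$. So $\mathcal L_XW\ge c\mathcal M(K^*)$.

Consequently, for a large constant $\Theta$, the function $f:=(\Theta-v)W$ satisfies $\mathcal L_Xf\ge\mathcal M(K^*)$. Once $K^2\ge\Theta$, it also satisfies $f\le\Theta$ on $\mathbb R$. If $Y$ has at most $\mathcal M(K^*)/(2\Theta)$ degrees of freedom, then $\mathcal L_Xf-\mathcal L_Yf\ge1$.

The polynomial $P=fQ_{3K,T}$ has degree $6K$. By (7.4),
$$\|P\|_T\le K^8\big(C(K/\tau)^p\big)^{6K}\le e^{C\Psi(K)}.$$
By (7.9), $|\psi_X(T)|\ge e^{-CK}$. Lemma 7.1 now proves (a).

*Claim (b).* Fix an integer $J$ with $2J\ge\kappa+6$. We will choose a large constant $D$, and then a larger one $D'$. Until they are chosen, $c$ and $C$ do not depend on them. Put $w:=(DK^*)^{-p}$, and describe a weight $x$ by $\xi=\sqrt{x/w}$.

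The *main window* of index $k$, for $1\le k\le K$, is the set $|\xi-k|\le1/4$. We also fix $J$ disjoint nondegenerate closed intervals of $\xi$ in $(0,1/2]$. We call them *auxiliary windows* and give them index $k=1$. The *core* of a window is its middle half in the variable $\xi$. The weights in each core form one group of single receivers.

*Size of the groups.* In the variable $x$, a core of index $k$ is an interval $[\beta,\beta']$ with $\beta'\asymp wk^2$ and $\beta'-\beta\ge c\beta'/k$. The first $m$ with $\ell_m\le\beta'$ satisfies
$$m\asymp DK^*k^{-2/p}\ge DK.$$
For a small constant $c'$ and large $D$, we have $1\le h:=c'm/k\le m$. By (R1), all $\ell_i$ with $m\le i\le m+h$ then lie in the core. By (R3), (R2) and $s<p$, the size of the group is at least
$$ck^{-\kappa}\mathcal M(m)\ge ck^{-\kappa-2}\mathcal M(K^*).\tag{7.10}$$

*Lagrange polynomials.* Choose one point $x_i=w\xi_i^2$ in each of the $K+J$ windows. Let $\Lambda_i$ be the associated Lagrange basis polynomials. We claim that, if $x_i$ is in a window of index $k$ and $0\le y<\min_jx_j$, then
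$$|\Lambda_i(y)|\le\prod_{j\ne i}\frac{\xi_j^2}{|\xi_j^2-\xi_i^2|}\le Ck^{4-2J}.\tag{7.11}$$
The first inequality is immediate. For an auxiliary window, the second follows from the separation of the windows and the convergence of $\sum j^{-2}$.

For a main window, write $\xi=\xi_i$. Each auxiliary factor is $O(k^{-2})$, and the factors from the main windows $k\pm1$ are $O(k)$ each. The other factors increase if we move the point of window $j\le k-2$ to $j+1$, and that of window $j\ge k+2$ to $j-1$. Their product is thus at most
$$\prod_{j\ge2,\ j\ne k}\Big|1-\frac{\xi^2}{j^2}\Big|^{-1}\le(1+\xi^2)\,\frac{\pi\xi\,|1-\xi^2/k^2|}{|\sin\pi\xi|}\le Ck^2,$$
by Euler's product for the sine, with the quotient extended by continuity at $\xi=k$. This proves (7.11).

*The steps.* We remove all $\ell_m$ with $m>D'K^*$. Put $\eta:=CD^p(D')^{s-p}$. By (7.9), for large $K$ we have $S\le\eta w\mathcal M(K^*)$ and $y_1\le\eta w$. For small $\eta$, the removed weights lie below all windows. By (7.5) and (7.10), loads in a window of index $k$ are at most $C\eta k^{\kappa+2}w$.

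To remove $y$, let the selected weights evolve for $0\le u\le y$ by
$$\frac{\mathrm dx_i}{\mathrm du}=\Lambda_i(y-u),$$
where $\Lambda_i$ is formed with the current nodes $x_j(u)$. As long as all receivers stay in their windows, (7.11) bounds the total distance travelled by any one of them, over all steps, by
$$C\eta k^{\kappa+6-2J}w\le C\eta w.$$
Each core is at distance at least $cw$ from the boundary of its window. So for large $D'$ no receiver reaches the boundary. The solution therefore exists throughout every step, and the retained weights converge.

Lagrange interpolation shows that $(y-u)^n+\sum_ix_i(u)^n$ has zero derivative for $1\le n\le K+J$. By Newton's identities, the monic polynomial with zeros $y-u$ and $x_i(u)$ changes only in its constant term. At $u=y$ it equals $\Pi-\Pi(0)$, as Lemma 7.3 requires.

*The error.* All windows lie below $2(DK)^{-p}$. Hence $|\Pi(0)|\le y\,(2(DK)^{-p})^{K+J}$. By (R1) and (R2), at least $3K$ weights of $X$ are at least $\theta:=c\tau^{-p}$. For large $D$ they lie above all windows, and $2(DK)^{-p}/\theta\le\tau/(2K)$. Lemma 7.3, applied with degree $K+J+1$, bounds the total error by
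$$S\theta^{-1}\Big(\frac\tau{2K}\Big)^{K+J}\le CK^pe^{-\Psi(K)}\le e^{-\Psi(K)/2}.$$
The resulting plain form has $\mathcal M(D'K^*)=O(\mathcal M(K^*))$ degrees of freedom. This proves (b). □

## References

[1] S. N. Bernstein, *Sur les formules de quadrature de Cotes et Tchebycheff*, C. R. Acad. Sci. URSS **14** (1937), 323–326.

[2] R. B. Davies, *Algorithm AS 155: The distribution of a linear combination of $\chi^2$ random variables*, Applied Statistics **29** (1980), 323–333.

[3] E. Furman, D. Hackmann and A. Kuznetsov, *On log-normal convolutions: an analytical–numerical method with applications to economic capital determination*, Insurance Math. Econom. **90** (2020), 120–134.

[4] S. Gilboa and R. Peled, *Chebyshev-type quadratures for doubling weights*, Constr. Approx. **45** (2017), 193–216.

[5] V. S. Grozdanov and S. S. Stoilova, *On the theory of b-adic diaphony*, C. R. Acad. Bulgare Sci. **54** (2001), no. 3, 31–34.

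[6] D. Hackmann and A. Kuznetsov, *Approximating Lévy processes with completely monotone jumps*, Ann. Appl. Probab. **26** (2016), 328–359.

[7] P. Hellekalek and H. Leeb, *Dyadic diaphony*, Acta Arith. **80** (1997), 187–196.

[8] H. Leeb, *Asymptotic properties of the spectral test, diaphony, and related quantities*, Math. Comp. **71** (2002), 297–309.

[9] B. G. Lindsay, R. S. Pilla and P. Basak, *Moment-based approximations of distributions using mixtures: theory and applications*, Ann. Inst. Statist. Math. **52** (2000), 215–230.

[10] R. Seri, *Statistical properties of b-adic diaphonies*, Math. Comp. **86** (2017), 799–828.

[11] R. Seri, *Computing the asymptotic distribution of second-order U- and V-statistics*, Comput. Statist. Data Anal. **174** (2022), 107437.

[12] G. R. Shorack and J. A. Wellner, *Empirical Processes with Applications to Statistics*, Wiley, New York, 1986.

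[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[14] M. S. Veillette and M. S. Taqqu, *Berry–Esseen and Edgeworth approximations for the tail of an infinite sum of weighted gamma random variables*, arXiv:1010.3948.

[15] P. Zinterhof, *Über einige Abschätzungen bei der Approximation von Funktionen mit Gleichverteilungsmethoden*, Österreich. Akad. Wiss. Math.-Naturwiss. Kl. S.-B. II **185** (1976), 121–132.
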